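\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\bk}{\mathbf{k}}
\DeclareMathOperator{\tr}{tr}

\title{Continuum Transformers Perform Operator Gradient Descent\\ at Constant, Logarithmic, or Linear Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuum transformers learn operators from pairs of functions placed in their context. Mishra, Patel and Tewari showed that $m$ layers of operator-valued kernel attention can perform $m$ steps of gradient descent in an operator RKHS, and identified the infinite-depth limit with the Bayes predictor. We study how many layers these tasks require in the same single-head, attention-only architecture. If the kernel depends nonlinearly on point values of its inputs, and a constant input coordinate or a bias is available, then three layers approximate any number of steps, and the Bayes predictor itself, to arbitrary accuracy. Two layers suffice for a natural subclass, and one does not. A single fixed attention kernel achieves depth three for every target kernel. For smooth separable kernels and Gaussian prompts, $m$ steps require $\Theta(\log m)$ layers, with bounds that match up to a factor of two. For sums of separable kernels with noncommuting output covariances, $m$ steps can require $m$ layers, whatever the weights. One step per layer is therefore optimal in the worst case, but can be improved exponentially or without bound for standard kernels.
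\end{abstract}

\section{Introduction}

A transformer can improve its predictions by reading examples in its context, with no change to its weights. A leading explanation is that its layers execute an optimization algorithm. One attention layer can take a gradient step for linear regression \cite{vonoswald}, or for kernel regression when the attention nonlinearity is the kernel \cite{cheng}.

Surrogate models for partial differential equations also learn in context, from examples that are pairs of functions \cite{icon}. Continuum transformers \cite{calvello} act on such tokens directly. Mishra, Patel and Tewari \cite{mpt} equipped them with an operator-valued attention kernel and proved that $m$ layers can perform $m$ steps of operator gradient descent. For Gaussian prompts, their construction reaches the Bayes predictor only as $m\to\infty$.

This limit is expensive in infinite dimensions. The Gram operator of the context is compact, so gradient descent has no spectral gap and can converge only polynomially fast. We ask whether the architecture needs so many layers. The answer depends on the kernel, and our contributions are as follows.
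\begin{itemize}
\item Proving that, for pointwise nonlinear kernels, \emph{three} layers suffice for any number of steps and for the Bayes predictor. For a subclass the optimal depth is \emph{two}. One fixed attention kernel serves all target kernels at depth three (Theorem~\ref{thm:const}).
\item Proving that $2\lceil\log_2m\rceil+1$ layers suffice for $m$ steps with smooth separable kernels, linear or not (Theorem~\ref{thm:log}). The construction uses the function-valued labels as random features of the inputs.
\item Proving a lower bound over all query, key and value operators (Theorem~\ref{thm:lower}). It gives $\log_2(m+1)$ layers for separable kernels and $m$ layers for suitable sums of them. No speedup over \cite{mpt} can therefore hold for all kernels.
\end{itemize}

\section{Background}

\subsection{Operator Gradient Descent}

Let $\X$ be a real, separable, infinite-dimensional Hilbert space. A \emph{kernel} is a map $\kappa:\X\times\X\to\mathcal L(\X)$ all of whose block Gram operators are self-adjoint and positive semidefinite. We take kernels to be continuous in operator norm and of at most polynomial growth.

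A \emph{prompt} consists of context pairs $(f_j,u_j)_{j\le n}$ and a query $f_{n+1}$, whose label $u_{n+1}$ is to be predicted. Write $F=(f_1,\dots,f_{n+1})$, $U=(u_1,\dots,u_n)$, and
\[
\KK=[\kappa(f_i,f_j)]_{i,j\le n},\qquad \nu\alpha=\sum_{j\le n}\kappa(f_{n+1},f_j)\alpha_j\quad(\alpha\in\X^n).
\]
Gradient descent for the squared loss in the RKHS of $\kappa$ starts at $O_0=0$ and iterates
$O_{\ell+1}=O_\ell+r_\ell\sum_{j\le n}\kappa(\cdot,f_j)(u_j-O_\ell f_j)$.
By induction, its prediction after $m$ steps is
\begin{equation}\label{eq:gd}
\hat u_m:=O_mf_{n+1}=\nu\,g(\KK)U,\qquad\text{where}\quad 1-\lambda g(\lambda)=\prod_{\ell<m}(1-r_\ell\lambda).
\end{equation}

\subsection{In-Context Learning and Continuum Transformers}

We use the architecture of \cite[Section 3.1]{mpt}. Token $i$ has a state $z_i^\ell\in\X\oplus\X$ with first component $x_i^\ell$. Initially $z_j^0=(f_j,u_j)$ for $j\le n$ and $z^0_{n+1}=(f_{n+1},0)$. A layer computes
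\begin{equation}\label{eq:layer}
z_i^{\ell+1}=z_i^\ell+\sum_{j\le n}\kappa\big(\W_{q,\ell}x_i^\ell,\W_{k,\ell}x_j^\ell\big)\,\W_{v,\ell}z_j^\ell .
\end{equation}
Here $\W_{q,\ell},\W_{k,\ell}\in\mathcal L(\X)$, $\W_{v,\ell}\in\mathcal L(\X\oplus\X)$, and $\kappa(\cdot,\cdot)$ acts on each of the two components. The prediction at depth $L$ is minus the second component of $z^L_{n+1}$. There is one head, and there are no feedforward layers.

Theorem 3.1 of \cite{mpt} states that $\W_{q,\ell}=\W_{k,\ell}=I$ and $\W_{v,\ell}=\mathrm{diag}(0,-r_\ell I)$ give the prediction $\hat u_m$ at depth $m$. We call these the \emph{gradient descent parameters}.

\section{Theoretical Characterization}

\subsection{In-Context Learning Model}

We fix $n$ and a distribution under which all $\|f_i\|$ and $\|u_i\|$ have finite moments of every order. The Bayes predictor is $u^\star=\E[u_{n+1}\mid F,U]$. The in-context loss $\E\|\hat u-u_{n+1}\|^2$ of a predictor $\hat u$ exceeds the Bayes risk by its \emph{excess loss} $\E\|\hat u-u^\star\|^2$. Prompts are \emph{$\kappa$ Gaussian} if, given $F$, the labels $u_1,\dots,u_{n+1}$ are centered and jointly Gaussian with covariance $[\kappa(f_i,f_j)]_{i,j\le n+1}$.

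\begin{definition}
A predictor is \emph{realizable at depth $L$} if it is a mean-square limit of predictions of depth-$L$ transformers \eqref{eq:layer}.
\end{definition}

The weights may depend on the accuracy and on the prompt distribution, while the depth and the attention kernel stay fixed. In particular, $u^\star$ is realizable at depth $L$ exactly when the infimum of the depth-$L$ training loss equals the Bayes risk.

Some of our constructions need access to a constant.

\begin{assumption}[Constant channel]\label{as:const}
Either there is $e\in\X$ with $\langle e,f_i\rangle=1$ almost surely for all $i$, or the query, key and value maps may include biases.
\end{assumption}

The first alternative leaves \eqref{eq:layer} unchanged. It holds, for example, for inputs of unit mass. All our lower bounds allow biases.

Finally, let $\mathcal C=\big(\sum_{j\le n}\delta_{f_j},\sum_{j\le n}u_j\delta_{f_j}\big)$. When equal inputs have equal labels, $\mathcal C$ is simply the unordered context. A Borel predictor is \emph{symmetric} if, on a Borel set of prompts of probability one, it depends only on $(f_{n+1},\mathcal C)$.

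\subsection{Pointwise Nonlinear Kernels Reach the Bayes Predictor at Constant Depth}

Let $\X=L^2(\Omega)$, where $\Omega$ is a unit cube or torus. Let $\HH$ be a separable Hilbert space, and let $\Phi:\Omega\times\R\times\X\to\HH$ be continuous with $\|\Phi(y,t,f)\|\le C(1+|t|+\|f\|)$. Set
\begin{equation}\label{eq:pointwise}
\Phi_fv=\int_\Omega\Phi(y,f(y),f)\,v(y)\,dy,\qquad \kappa(f,f')=\Phi_f^*\Phi_{f'} .
\end{equation}
This is the covariance of a random operator whose output at $y$ may depend both on the whole input $f$ and on its value $f(y)$, as a reaction term does. Dominated convergence along subsequences shows that $f\mapsto\Phi_f$ is continuous in Hilbert--Schmidt norm, so $\kappa$ is a kernel.

\begin{definition}
Let $\HH_0$ be the closed span of the second differences
\[
\Phi(y,t+s,0)-2\Phi(y,t,0)+\Phi(y,t-s,0),\qquad y\in\Omega,\quad s,t\in\R .
\]
The kernel \eqref{eq:pointwise} is \emph{pointwise nonlinear} if $\dim\HH_0=\infty$.
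\end{definition}

The basic example, on the cube, is
\[
[\kappa_\circ(f,f')v](y)=\int_\Omega e^{-|y-y'|^2-(f(y)-f'(y'))^2}\,v(y')\,dy' .
\]
It has $\HH_0=\HH$. Section~\ref{sec:examples} verifies this and gives more examples.

The proof of the next theorem makes the query and key functions piecewise constant on many small cells of $\Omega$. Each cell behaves as a hidden neuron, so a single head simulates arbitrarily many nonlinear heads. The first layer then sends a description of the context to every token. The second computes the coefficients $g(\KK)U$, and the third applies $\nu$. The details are in Appendix~\ref{app:const}.

\begin{theorem}\label{thm:const}
Let the attention kernel $\kappa$ be pointwise nonlinear, and let Assumption~\ref{as:const} hold.
\begin{enumerate}[label=(\roman*)]
\item For every $m$ and all step sizes, $\hat u_m$ is realizable at depth $3$. If the prompts are $\kappa$ Gaussian, so is $u^\star$.
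\item If $\HH_0=\HH$, both statements in (i) hold at depth $2$.
\item If $\kappa=\kappa_\circ$, every square-integrable symmetric predictor is realizable at depth $3$. This includes $\hat u_m$ formed with any other kernel $\kappa'$, and $u^\star$ for $\kappa'$ Gaussian prompts. It also includes $u^\star$ for any time rollout, meaning $u_j=f_{j+1}$ for $j\le n$, whose inputs are almost surely distinct.
\item If $\kappa=\kappa_\circ$, there are $\kappa$ Gaussian prompts with inputs of unit mass for which $u^\star$ is not realizable at depth $1$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) replace both the $m$ layers of \cite[Theorem 3.1]{mpt} and the infinite depth of \cite[Proposition 3.3]{mpt} by a constant. Part (iii) also removes the requirement that the attention kernel match the target kernel.

\subsection{Separable Kernels Perform Exponentially Many Steps}

The experiments of \cite{mpt} use separable kernels $\kappa(f,f')=k(f,f')T$. Here $k$ is a scalar kernel and $T$ is a positive trace-class operator. Write $K=[k(f_i,f_j)]_{i,j\le n}$ and $\bk=(k(f_j,f_{n+1}))_{j\le n}$.

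\begin{assumption}\label{as:smooth}
The operator $T$ has infinite rank. The function $k$ is $C^2$ near some point $(f_0,f_0')$, where the bilinear form $\partial_1\partial_2k(f_0,f'_0)$ has infinite rank. Either $f_0=f_0'=0$ or Assumption~\ref{as:const} holds.
\end{assumption}

To square $K$ with attention, one needs token features whose Gram matrix is $K$. For nonlinear $k$ the inputs are not such features. The labels are, after whitening: their coefficients in the eigenbasis of $T$ are infinitely many independent samples from $N(0,K)$. Appendix~\ref{app:log} uses this to double the available power of $K$ every two layers.

\begin{theorem}\label{thm:log}
Let $\kappa=kT$ satisfy Assumption~\ref{as:smooth}, and let the prompts be $\kappa$ Gaussian.
\begin{enumerate}[label=(\roman*)]
\item For $m\ge2$ and all step sizes, $\hat u_m$ is realizable at depth $2\lceil\log_2m\rceil+1$. If $f_0'=0$ and $k$ is odd in its second argument, depth $\lceil\log_2m\rceil+2$ suffices.
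\item Suppose $k(f,f)\le1$ for all $f$. Let $\sigma$ be the least positive eigenvalue of $K$, with $\sigma=\infty$ if $K=0$. For $J\ge1$, the infimum of the excess loss at depth $2J+1$ is at most
\[
\tr(T)\,\E\exp\big(-2^{J+1}\sigma/n\big).
\]
\end{enumerate}
\end{theorem}

\subsection{Sums of Separable Kernels Can Need One Layer per Step}

Now let $\kappa=\sum_{h=1}^Hk_hT_h$ be a sum of separable kernels, as in the linear model of coregionalization \cite{alvarez}. Define $K_h$ and $\bk_h$ as above. For a nonempty word $w=(w_1,\dots,w_p)$ over $\{1,\dots,H\}$, put
\[
T_w=T_{w_1}\cdots T_{w_p},\qquad \bk_w=K_{w_p}\cdots K_{w_2}\bk_{w_1}.
\]

\begin{assumption}[Nondegeneracy]\label{as:free}
(a) Every nontrivial finite linear combination of the $T_w$ has infinite rank. (b) For each $h$, no nontrivial linear combination of the random vectors $K_h\bk_w$, $1\le|w|\le m$, with constant coefficients vanishes almost surely.
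\end{assumption}

The lower bound compares two counts. A depth-$L$ transformer applies only $(H+1)^L-1$ fixed operators to its tokens, with prompt-dependent scalar coefficients. Gradient descent applies $H+\dots+H^m$ of them. The coefficients may depend on the labels, and the weights may diverge along an approximating sequence. Appendix~\ref{app:lower} handles both difficulties by expressing the counts as ranks, which cannot increase in a limit.

\begin{theorem}\label{thm:lower}
Let $\kappa=\sum_{h\le H}k_hT_h$, let the prompts be $\kappa$ Gaussian, and let Assumption~\ref{as:free} hold. If $\hat u_m$, with positive step sizes, is realizable at depth $L$, then
\[
(H+1)^L\ \ge\ 1+H+\dots+H^m .
\]
This remains true if the $H$ scalar attention weights between each pair of tokens in each layer are replaced by arbitrary measurable functions of the prompt.
\end{theorem}

For $H=1$ this gives $L\ge\log_2(m+1)$. Theorem~\ref{thm:log}(i) is thus asymptotically optimal within a factor of two, and within two layers for odd $k$. For $H\ge2$ the bound is linear in $m$.

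\begin{corollary}\label{cor:linear}
For every $H\ge2$ there are a kernel and a Gaussian input distribution such that, for all $n\ge m$ and $\kappa$ Gaussian prompts, realizing $m$ positive steps requires depth at least $m\log H/\log(H+1)$. If also $m\le H$, the least sufficient depth is exactly $m$.
\end{corollary}

\subsection{Gradient Descent Parameters Need Not Minimize the Loss}

Tuning the step sizes cannot reproduce these gains. Let $\mathcal E_m$ be the infimum of the excess loss of $\hat u_m$ over all real step sizes. The following is proved in Appendix~\ref{app:spectral}.

\begin{proposition}\label{prop:gd}
Let the prompts be $\kappa$ Gaussian.
\begin{enumerate}[label=(\roman*)]
\item If $\nu$ has infinite rank with positive probability, then $\mathcal E_m>0$ for every $m$.
\item Let $\kappa=kT$ and $\E\|u^\star\|^2>0$. Suppose $T$ has eigenvalues $\tau_1>\tau_2>\dots>0$, possibly among others, with $s^a\tau_s$ nondecreasing for some $a>0$. Then $\mathcal E_m\ge c\,m^{-2a-2}$, where $c>0$ does not depend on $m$.
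\end{enumerate}
\end{proposition}

When (i) and Theorem~\ref{thm:const} both apply, the gradient descent parameters are not global minimizers of the training loss at any depth $m\ge3$. In the setting of (ii), they need depth at least of order $\epsilon^{-1/(2a+2)}$ to reach excess loss $\epsilon$. Theorem~\ref{thm:log}(ii) needs depth $O(\log(1/\epsilon))$ if $\E\sigma^{-\beta}<\infty$ for some $\beta>0$, and $O(\log\log(1/\epsilon))$ if $\sigma$ is bounded away from zero.

\section{Related Works}

The closest work is \cite{mpt}, which extends the construction of Cheng, Chen and Sra \cite{cheng} to operators. Its emulation is exact and has explicit weights, whereas ours are limits. Its pre-training theorem concerns stationarity when the value operators have the form $\mathrm{diag}(0,rI)$, so Proposition~\ref{prop:gd} does not contradict it. Its proof of the Bayes limit chooses $\delta$ with $\|I-\delta\KK\|<1$. No such $\delta$ exists for a compact operator on an infinite-dimensional space, so we use Lemma~\ref{lem:spectral} in place of that argument.

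For scalar kernel regression, recent constructions run Richardson iterations, with depth proportional to the number of iterations \cite{kang,yan}. For linear regression, transformers can run Newton iterations \cite{fu,giannou}, and we borrow the idea of repeated squaring from that work. Depth lower bounds based on polynomial degree appear in \cite{gatmiry,young}. Theorem~\ref{thm:lower} places no condition on the scalar attention weights. Sharp rates for gradient methods under power-law spectra are studied in \cite{velikanov}; we do not optimize the exponent in Proposition~\ref{prop:gd}. Universal approximation is known for transformers with feedforward blocks \cite{calvello,furuya}, and for shallow multi-head softmax attention on vector tokens \cite{hu}. These results do not cover the architecture \eqref{eq:layer}.

Several of our tools are classical. Encoding a set by sums of features is the idea of Deep Sets \cite{zaheer}. The first step of Lemma~\ref{lem:cells} is a vector-valued form of universal approximation by nonpolynomial ridge functions \cite{leshno}, proved by the ridgelet method \cite{sonoda}. That many Gaussian outputs reveal the Gram matrix underlies Gaussian process latent variable models \cite{lawrence}. Linearizing attention by finite differences is standard; see for example \cite{li}. Lemma~\ref{lem:amitsur} is a form of Amitsur's lemma \cite{amitsur,bresar}, and counting words by rank is in the spirit of Nisan \cite{nisan}.

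\section{Examples}\label{sec:examples}

\subsection{Pointwise Nonlinear Kernels}

Let $\kappa(f,f')$ have integral kernel
\[
k_x(f,f')\,k_y(y,y')\,k_0\big(f(y),f'(y')\big),
\]
where all three factors are bounded continuous scalar kernels. Take $\Phi$ to be the tensor product of their feature maps, and $\HH$ its closed span. Suppose $k_x(0,0)>0$, $k_y$ has infinite rank, and $k_0$ is not constant. The feature map of $k_0$ is then bounded and nonconstant, so it has a nonzero second difference. Hence $\dim\HH_0=\infty$. Separable kernels are the case $k_0\equiv1$. Replacing this by $k_0(s,t)=e^{-\epsilon(s-t)^2}$, for any $\epsilon>0$, brings the depth down to three.

Suppose also that $k_x\equiv1$ and that $k_0(s,t)\to0$ as $|t|\to\infty$ for each $s$. If $\zeta\in\HH$ is orthogonal to $\HH_0$, then $t\mapsto\langle\zeta,\Phi(y,t,0)\rangle$ is affine and vanishes at infinity. Thus $\zeta=0$ and $\HH_0=\HH$. This covers $\kappa_\circ$.

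\subsection{Separable Kernels}

Let $T$ have infinite rank. The linear kernel is odd and satisfies Assumption~\ref{as:smooth} at the origin. For $k=\phi(\|f-f'\|^2)$, the mixed derivative at $(f_0,0)$ is $-2\phi'(\|f_0\|^2)\langle\cdot,\cdot\rangle$ plus a form of rank at most one. So the Gaussian kernel satisfies the assumption at the origin, with no constant channel. The Laplacian kernel satisfies it at any $f_0\ne0$, given a constant channel.

Assumption~\ref{as:free}(a) holds because $T$ has infinitely many distinct eigenvalues. Part (b) holds for every $m$ if $\bk\neq0$ almost surely and no fixed number is an eigenvalue of $K$ with positive probability. This is the case for the three kernels above when $n\ge2$ and the inputs are i.i.d.\ centered Gaussian with covariance of infinite rank. Indeed, the Gram matrix of the inputs then has a density (Appendix~\ref{app:corproof}). This settles the linear kernel. For the other two, it gives the off-diagonal entries of $K$ a joint density, and $\det(K-\lambda I)$ is a nonzero polynomial in those entries.

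The eigenvalue condition of Proposition~\ref{prop:gd}(ii) holds for a trace-class covariance $T=(-\Delta+\beta)^{-\gamma}$ on the torus. Take $\tau_s=(4\pi^2s^2+\beta)^{-\gamma}$ and $a=2\gamma$.

\section{Discussion}

The depth needed for $m$ steps of operator gradient descent can be constant, logarithmic or linear in $m$, depending on the kernel. In the constant case, the Bayes risk is already the infimum of the training loss at depth three.

These results concern expressivity. Our constructions use finer spatial scales and larger weights as the accuracy increases. We do not bound either, and we do not show that training finds such weights. The lower bound concerns arbitrary accuracy at a fixed depth. A quantitative tradeoff between depth, resolution and accuracy remains open, as do the factor of two for separable kernels and the depth of kernels outside our three families.

\appendix

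\section{Excess Loss of Gradient Descent}\label{app:spectral}

Let the prompts be $\kappa$ Gaussian. Given $F$, the covariance $\KK$ is trace class. Let $(\lambda_r,\varphi_r)$ be its orthonormal eigenpairs with $\lambda_r>0$. Put
\[
b_r=\lambda_r^{-1/2}\nu\varphi_r,\qquad \mu=\E\sum_r\|b_r\|^2\delta_{\lambda_r}.
\]

\begin{lemma}\label{lem:spectral}
The measure $\mu$ on $(0,\infty)$ is finite, and for every continuous $g:[0,\infty)\to\R$,
\[
\E\|\nu g(\KK)U-u^\star\|^2=\int(1-\lambda g(\lambda))^2\,d\mu(\lambda).
\]
In particular, $\nu(\KK+\delta)^{-1}U\to u^\star$ in mean square as $\delta\downarrow0$.
\end{lemma}

\begin{proof}
Condition on $F$. The variables $\zeta_r=\lambda_r^{-1/2}\langle U,\varphi_r\rangle$ are independent standard normals, and $U=\sum_r\lambda_r^{1/2}\zeta_r\varphi_r$ almost surely. Also $\E[\zeta_ru_{n+1}\mid F]=b_r$. By joint Gaussianity, $u^\star=\sum_r\zeta_rb_r$. Hence $\mu$ has mass $\E\|u^\star\|^2<\infty$. Since $\nu g(\KK)U=\sum_r\lambda_rg(\lambda_r)\zeta_rb_r$, the identity follows. The last claim is dominated convergence.
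\end{proof}

Suppose $\kappa=kT$. Let $(t_s,e_s)$ and $(\sigma_i,o_i)$ be the orthonormal eigenpairs of $T$ and $K$ with positive eigenvalues, and put $\rho_i=\langle\bk,o_i\rangle^2/\sigma_i$. The eigenvectors of $\KK$ are $o_i\otimes e_s$, so
\begin{equation}\label{eq:sepmu}
\mu=\E\sum_{i,s}\rho_it_s\,\delta_{\sigma_it_s},\qquad u^\star=\sum_{j\le n}(K^+\bk)_ju_j,\qquad \sum_i\rho_i\le k(f_{n+1},f_{n+1}).
\end{equation}
Here $K^+$ is the pseudoinverse, and the inequality is positivity of a Schur complement.

\begin{proof}[Proof of Proposition~\ref{prop:gd}]
By \eqref{eq:gd}, the excess loss is $\int p^2d\mu$ for a polynomial $p$ of degree at most $m$ with $p(0)=1$.

(i) The operator $\nu$ vanishes on $\ker\KK$, because $\nu\varphi=\E[\langle U,\varphi\rangle u_{n+1}\mid F]$. Positive eigenvalues of $\KK$ have finite multiplicity. If $\mu$ had finite support, $\nu$ would therefore have finite rank almost surely. So some bounded open interval $I$ contains more than $m$ support points. Then $(\int_Ip^2d\mu)^{1/2}$ is a norm on polynomials of degree at most $m$. It is bounded away from zero on $\{p(0)=1\}$.

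(ii) Let $S=\lceil8am^2\rceil$ and $\delta=\tau_S/(8m^2)$. For $s\ge S$,
\[
\tau_s-\tau_{s+1}\le\tau_s\big(1-(1+1/s)^{-a}\big)\le a\tau_s/s\le\delta .
\]
Let $q$ have degree at most $m$ with $q(0)=1$, and let $B=\max_{[0,\tau_S]}|q|\ge1$. Markov's polynomial inequality gives $|q'|\le2m^2B/\tau_S$ on $[0,\tau_S]$. Thus $|q|\ge1/2$ on a subinterval of length $2\delta$. Since $\tau_s\downarrow0$, the right half of this subinterval contains some $\tau_s$, and this $\tau_s$ is at least $\delta$. Hence
\[
\sum_st_sq(t_s)^2\ge\delta/4\ge\tau_1S^{-a}/(32m^2).
\]
Apply this to $q=p(\sigma_i\,\cdot)$ in \eqref{eq:sepmu}, and use $\E\sum_i\rho_i=\E\|u^\star\|^2/\tr T>0$.
\end{proof}

\section{Composing Approximate Layers}\label{app:read}

A \emph{token variable} is a family $\xi=(\xi_i)_{i\le n+1}$ of random elements of a separable Hilbert space, with all moments finite. Unless stated otherwise, limits of token variables are in $L^p$ for every $p<\infty$. This topology is metrizable. Continuous maps of polynomial growth preserve such limits, because the images converge in probability and are bounded in every $L^p$.

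Call a map \emph{admissible} if it is bounded linear, or bounded affine when biases are allowed. A token variable $\xi$ is \emph{readable at depth $\ell$} if it is a limit of variables $(Rx_i^\ell)_i$. Here $R$ is admissible, and $x^\ell$ comes from a transformer whose value maps have zero second component. Such a transformer leaves the labels unchanged. Limits and admissible images of readable variables are readable at the same depth.

\begin{lemma}\label{lem:layer}
Let $\xi$ be readable at depth $\ell$, and let $Q,Q',V$ be admissible maps into $\X$. Put
\[
\zeta_i=\sum_{j\le n}\kappa(Q\xi_i,Q'\xi_j)V(\xi_j,u_j).
\]
Then $\zeta$ is readable, and $\zeta_{n+1}$ is realizable, at depth $\ell+1$.
\end{lemma}

\begin{proof}
Since $\zeta$ is a continuous function of $(\xi,U)$ of polynomial growth, we may assume $\xi=Rx^\ell$. Use the query map $QR$ and the key map $Q'R$. The value map $(x,u)\mapsto(0,-V(Rx,u))$ gives the prediction $\zeta_{n+1}$. The value map $(x,u)\mapsto(\eta^{-1}V(Rx,u),0)$ gives $\eta x^{\ell+1}=\zeta+\eta x^\ell$, which tends to $\zeta$ as $\eta\to0$.
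\end{proof}

Under Assumption~\ref{as:const}, the variable $(1,f_i)_i$ is readable at depth $0$. Whenever $\xi$ includes the constant $1$, any bounded affine map of its other components is an admissible map of $\xi$.

\section{Constant Depth Proof}\label{app:const}

\subsection{One Head Simulates a Wide Network}

\begin{lemma}\label{lem:cells}
Let $a$ be an $\R^d$-valued token variable. Let $\Psi_1,\dots,\Psi_r:\R^d\to\HH_0$ be Borel maps such that each $\Psi_\beta(a)$ has all moments. There is a sequence of affine maps $Q:\R^d\to\X$ and vectors $v_1,\dots,v_r\in\X$ along which $\Phi_{Qa}v_\beta\to\Psi_\beta(a)$ for every $\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: ridge functions.} Let $\mathcal S$ be the closed span of the token variables $\Phi(y,\langle w,a\rangle+b,0)$, over $y\in\Omega$, $w\in\R^d$ and $b\in\R$. We show that $\Psi_\beta(a)\in\mathcal S$.

Take a real $\chi\in C_c^\infty(\R^d)$ and a real Schwartz function $\psi$ with $\hat\psi\in C_c^\infty(\R\setminus\{0\})$. Define $\eta$ on $\R^d\times\R$ by
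\[
\hat\eta(z,\omega)=\chi(z/\omega)\hat\psi(\omega).
\]
This transform is smooth, compactly supported and Hermitian symmetric, so $\eta$ is a real Schwartz function. For fixed $a\in\R^d$, the image of $\eta\,dw\,db$ under $(w,b)\mapsto\langle w,a\rangle+b$ has Fourier transform $\hat\eta(\omega a,\omega)=\chi(a)\hat\psi(\omega)$. The image is therefore $\chi(a)\psi(t)\,dt$, and
\[
\int\eta(w,b)\,\Phi(y,\langle w,a\rangle+b,0)\,dw\,db=\chi(a)\,e_{y,\psi},\qquad e_{y,\psi}:=\int\psi(t)\Phi(y,t,0)\,dt .
\]
Riemann sums for the left side converge for every $a$ and are bounded by $C'(1+|a|)$. Thus $\chi(a)e_{y,\psi}\in\mathcal S$.

Suppose $\zeta\in\HH$ is orthogonal to all $e_{y,\psi}$. For each $y$, the function $t\mapsto\langle\zeta,\Phi(y,t,0)\rangle$ then has Fourier transform supported at $0$. It is a polynomial of at most linear growth, so it is affine. Hence $\zeta\perp\HH_0$, and the closed span of the $e_{y,\psi}$ contains $\HH_0$. It follows that $\chi(a)e\in\mathcal S$ for every $e\in\HH_0$. Finite sums of such functions are dense in $L^p(\rho;\HH_0)$ for each $p<\infty$, where $\rho$ is the average of the laws of the $a_i$. So $\Psi_\beta(a)\in\mathcal S$.

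\emph{Step 2: cells.} By Step 1 we may assume $\Psi_\beta(a)=\sum_hc_{\beta h}\Phi(y_h,\ell_h(a),0)$, for one finite list of points $y_h$ and affine functions $\ell_h$. These sums need not take values in $\HH_0$, which this step does not use. Choose disjoint sets $\Omega_h$ of positive measure within distance $\delta$ of $y_h$, and put
\[
Qa=\sum_h\ell_h(a)\mathbf 1_{\Omega_h},\qquad v_\beta=\sum_h\frac{c_{\beta h}}{|\Omega_h|}\mathbf 1_{\Omega_h}.
\]
Then
\[
\Phi_{Qa}v_\beta=\sum_h\frac{c_{\beta h}}{|\Omega_h|}\int_{\Omega_h}\Phi(y,\ell_h(a),Qa)\,dy .
\]
As $\delta\to0$ we have $\|Qa\|\to0$. The right side therefore tends to $\Psi_\beta(a)$ for each $a$. It is bounded by $C'(1+|a|)$, so dominated convergence applies.
\end{proof}

\begin{lemma}\label{lem:heads}
Let $(1,a)$ be readable at depth $\ell$, with $a_i\in\R^d$. For $\beta\le r$, let $\phi_\beta,\phi'_\beta$ be real Borel functions of polynomial growth, and let $\lambda_\beta$ be a continuous affine functional on $\X$. Then the $\R^r$-valued variable
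\[
\Big(\phi_\beta(a_i)\sum_{j\le n}\phi_\beta'(a_j)\lambda_\beta(u_j)\Big)_{\beta\le r}
\]
is readable at depth $\ell+1$.
\end{lemma}

\begin{proof}
Since $\dim\HH_0=\infty$, we can choose orthonormal $h_1,\dots,h_r\in\HH_0$. Lemma~\ref{lem:cells} gives $\Phi_{Qa}v_\beta\to\phi_\beta(a)h_\beta$ and $\Phi_{Q'a}v'_\beta\to\phi'_\beta(a)h_\beta$. Apply Lemma~\ref{lem:layer} with the values $\sum_\gamma\lambda_\gamma(u_j)v'_\gamma$. The resulting readable variable $\zeta$ satisfies
\[
\langle v_\beta,\zeta_i\rangle=\sum_{j\le n}\sum_{\gamma\le r}\big\langle\Phi_{Qa_i}v_\beta,\Phi_{Q'a_j}v'_\gamma\big\rangle\lambda_\gamma(u_j).
\]
By orthonormality, this converges to the required variable.
\end{proof}

\subsection{Encoding the Context}

Fix an orthonormal basis $(e_s)$ of $\X$. Let $\theta^1,\theta^2,\dots$ enumerate the token variables
\[
1,\qquad\langle f_i,e_s\rangle,\qquad\sum_{j\le n}\pi(f_j),\qquad\sum_{j\le n}\pi(f_j)\langle u_j,e_s\rangle,
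\]
where $\pi$ ranges over monomials in the coordinates. Put $\Theta^N=(\theta^1,\dots,\theta^N)$. Below, $G$ and $G_N$ denote bounded Borel maps with finite-dimensional range.

In Lemma~\ref{lem:heads}, the choice $\phi'_\beta=1/n$ and $\lambda_\beta=1$ produces $\phi_\beta(a_i)$. So one application of the lemma makes every $\Theta^N$ readable at depth $1$. A second application, and the approximation of $f_i$ by its first coordinates, give
\begin{equation}\label{eq:readable}
(1,f,\Theta^N)\text{ is readable at depth }1,\qquad(1,f,G(\Theta^N))\text{ is readable at depth }2 .
\end{equation}

\begin{lemma}\label{lem:sym}
Let $I\subseteq\{1,\dots,n+1\}$, and let $(\xi_i)_{i\in I}$ be Hilbert-valued Borel functions of the prompt that lie in $L^p$, where $1\le p<\infty$. Suppose that, on a Borel set of prompts of probability one, $\xi_i$ depends on the prompt and on $i$ only through $(f_i,\mathcal C)$. Then there are maps $G_N$ with $G_N(\Theta_i^N)\to\xi_i$ in $L^p$ for all $i\in I$.
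\end{lemma}

\begin{proof}
Polynomials in the coordinates interpolate arbitrary values on any finite subset of $\X$. Hence the sequence $(\theta_i^r)_r$ determines $(f_i,\mathcal C)$.

Blackwell's theorem \cite{blackwell} says the following. On a Borel subset of a Polish space, a Borel function that is constant on the joint fibers of countably many Borel functions is measurable for the $\sigma$-field they generate. Apply it to pairs (prompt, $i$), with $i$ uniform on $I$. Martingale convergence then gives $\E[\xi\mid\Theta^N]\to\xi$ in $L^p$. Truncating and projecting these conditional expectations gives $G_N$.
\end{proof}

If $\xi$ has all moments, a diagonal argument gives convergence in every $L^p$ at once.

\subsection{Proof of Theorem~\ref{thm:const}}

Let $g$ be a polynomial, or $g(\lambda)=(\lambda+\delta)^{-1}$. Mean-square limits of realizable predictors are realizable. By \eqref{eq:gd} and Lemma~\ref{lem:spectral}, parts (i) and (ii) follow once we realize $\nu g(\KK)U$.

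Let $\Pi$ be the projection on $\X^n$ that averages over indices with equal inputs. Then $\Pi\KK=\KK\Pi=\KK$ and $\nu\Pi=\nu$. Put
\[
\alpha=\Pi g(\KK)U=g(\KK)\Pi U,
\]
so that $\nu\alpha=\nu g(\KK)U$. The pair $\mathcal C$ determines the list $(f_j,(\Pi U)_j)_{j\le n}$ up to a permutation. The vector $\alpha$ is equivariant under such permutations and is constant on equal inputs. Thus $\alpha_i$ depends only on $(f_i,\mathcal C)$. It also has all moments.

\emph{(i)} By Lemma~\ref{lem:sym}, $G_N(\Theta^N_j)\to\alpha_j$ for $j\le n$. By \eqref{eq:readable} and Lemma~\ref{lem:layer}, the predictor
\[
\sum_{j\le n}\kappa(f_{n+1},f_j)G_N(\Theta_j^N)
\]
is realizable at depth $3$. It converges to $\nu\alpha$.

\emph{(ii)} Let $\zeta=\sum_{j\le n}\Phi_{f_j}\alpha_j$. This lies in $\HH=\HH_0$, depends only on $\mathcal C$, and satisfies $\nu\alpha=\Phi_{f_{n+1}}^*\zeta$. Lemmas~\ref{lem:sym} and~\ref{lem:cells} give a sequence of choices of $N$, an affine map $Q'$ and a vector $v$ with $\Phi_{Q'\Theta_j^N}v\to\zeta/n$ for each $j\le n$. By \eqref{eq:readable} and Lemma~\ref{lem:layer}, the predictor
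\[
\sum_{j\le n}\kappa(f_{n+1},Q'\Theta_j^N)v=\Phi^*_{f_{n+1}}\sum_{j\le n}\Phi_{Q'\Theta_j^N}v
\]
is realizable at depth $2$. It converges to $\nu\alpha$.

\emph{(iii)} By Lemma~\ref{lem:sym} with $I=\{n+1\}$, it suffices to realize $\hat u=G(\Theta^N_{n+1})$. For $\kappa_\circ$, the feature map $\Phi(y,t)$ is that of the Gaussian kernel on $\Omega\times\R$. Let $\rho$ be the law of $(y,\hat u(y))$, with $y$ uniform and independent of the prompt.

The functions $\langle\zeta,\Phi(\cdot)\rangle$, $\zeta\in\HH$, are dense in $L^2(\rho)$. Indeed, if $\phi$ is orthogonal to all of them, the convolution of $\phi\rho$ with a Gaussian vanishes on $\Omega\times\R$. It is real analytic, so it vanishes everywhere. Taking Fourier transforms gives $\phi=0$. Given $\epsilon>0$, we can therefore choose $\zeta\in\HH$ with
\[
\E\|\Phi_{\hat u}^*\zeta-\hat u\|^2=\int\big(\langle\zeta,\Phi(y,t)\rangle-t\big)^2d\rho(y,t)<\epsilon .
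\]
Lemma~\ref{lem:cells} with $a=0$ gives fixed $f',v\in\X$ with $\Phi_{f'}v$ arbitrarily close to $\zeta/n$. By \eqref{eq:readable} and Lemma~\ref{lem:layer}, $n\kappa_\circ(\hat u,f')v$ is realizable at depth $3$. Hence so are $\Phi_{\hat u}^*\zeta$ and, letting $\epsilon\to0$, $\hat u$.

The argument for $\alpha$ above shows that $\nu g(\KK)U$ is symmetric for any kernel $\kappa'$. Together with Lemma~\ref{lem:spectral}, this covers the first two examples. In a rollout with distinct inputs, $\mathcal C$ gives the map $f_j\mapsto f_{j+1}$. Following it backward from $f_{n+1}$ recovers the ordered prompt, so every Borel predictor is symmetric.

\emph{(iv)} Let $n=2$. Let the three inputs be independent and uniform on $\{f,\mathbf 1\}$, where $f$ is nonconstant with integral one. Let $Y$ be an independent centered Gaussian field on $\Omega\times\R$ with covariance $e^{-|y-y'|^2-(t-t')^2}$. The labels $u_f=Y(\cdot,f(\cdot))$ and $u_{\mathbf 1}=Y(\cdot,1)$ make the prompts $\kappa_\circ$ Gaussian. Since $\E[Y(y,t)\mid u_{\mathbf 1}]=e^{-(t-1)^2}Y(y,1)$, the residual $\Delta=u_f-\E[u_f\mid u_{\mathbf 1}]$ satisfies
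\[
\E\|\Delta\|^2=\int_\Omega\big(1-e^{-2(f(y)-1)^2}\big)\,dy>0 .
\]
Fix the query $f$, and give the contexts $(f,f)$, $(f,\mathbf 1)$, $(\mathbf 1,f)$, $(\mathbf 1,\mathbf 1)$ the signs $+,-,-,+$. A depth-one prediction is a sum of one term per context token, so its signed sum is zero. The Bayes predictions are $u_f$, $u_f$, $u_f$ and $\E[u_f\mid u_{\mathbf 1}]$, with signed sum $-\Delta$. The four squared errors therefore total at least $\|\Delta\|^2/4$. Each of these prompts has probability $1/8$, so the excess loss is at least $\E\|\Delta\|^2/32$. \qed

\section{Logarithmic Depth Proof}\label{app:log}

For separable kernels, a layer can append a new variable while keeping the old ones.

\begin{lemma}\label{lem:append}
Let $\kappa=kT$ with $T$ of infinite rank, and let $\xi$ be readable at depth $\ell$. Let $Q,Q',V$ be admissible, where $V$ may take values in any separable Hilbert space. Put $\zeta_i=\sum_{j\le n}k(Q\xi_i,Q'\xi_j)V(\xi_j,u_j)$. Then $(\xi,\zeta)$ is readable at depth $\ell+1$.
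\end{lemma}

\begin{proof}
By taking limits, we may assume that $\xi=Rx^\ell$ with $R$ of finite rank, and that $V$ takes values in $\R^d$. The kernel of the linear part of $R$ has finite codimension, so it meets the range of $T$ in an infinite-dimensional space. Choose an isometry $E$ from $\R^d$ into that space, and write $E=TE'$. The value map $(x,u)\mapsto(\eta^{-1}E'V(Rx,u),0)$ gives $x^{\ell+1}=x^\ell+\eta^{-1}E\zeta$. Thus $Rx^{\ell+1}=\xi$, and $\eta E^*x^{\ell+1}\to\zeta$ as $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
\emph{Step 1: linear attention from two layers.} Fix $N$. Restrict the second argument of $\partial_1\partial_2k(f_0,f_0')$ to the kernel of $\partial_2k(f_0,f'_0)$. The form still has infinite rank. So there are linear maps $Q,Q':\R^N\to\X$ with
\[
\partial_1\partial_2k(f_0,f'_0)[Qa,Q'b]=\langle a,b\rangle,\qquad\partial_2k(f_0,f'_0)Q'=0 .
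\]
By Taylor's theorem, as $\epsilon\to0$,
\[
\Delta_\epsilon(a,b):=\frac{k(f_0+\epsilon Qa,\,f_0'+\epsilon Q'b)-k(f_0+\epsilon Qa,\,f_0'-\epsilon Q'b)}{2\epsilon^2}\longrightarrow\langle a,b\rangle .
\]
For a small $\delta>0$, Taylor's theorem also gives $|\Delta_\epsilon|\le C(|a|+|b|)^2$ when $\epsilon(|a|+|b|)\le\delta$. Otherwise $\epsilon^{-2}\le(|a|+|b|)^2/\delta^2$, and $k$ has polynomial growth. So $\Delta_\epsilon$ has a polynomial bound that is uniform in $\epsilon\le1$. The limit therefore holds in every $L^p$ when $a$ and $b$ have all moments.

\emph{Step 2: labels as features.} Let $(t_s,e_s)$ be the eigenpairs of $T$ with $t_s>0$. Define the bounded map
\[
\Lambda_Nu=N^{-1/2}\big(t_s^{-1/2}\langle u,e_s\rangle\big)_{s\le N}\in\R^N .
\]
Given $F$, the vectors $(t_s^{-1/2}\langle u_j,e_s\rangle)_{j\le n}$, $s\ge1$, are i.i.d.\ $N(0,K)$. By the law of large numbers, $\Gamma_N:=[\langle\Lambda_Nu_i,\Lambda_Nu_j\rangle]_{i,j\le n}$ tends to $K$ almost surely. It is bounded in every $L^p$ by Minkowski's inequality, so it converges in every $L^p$.

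\emph{Step 3: doubling.} Let $\bar K=[k(f_i,f_j)]_{i\le n+1,\,j\le n}$. For $p\ge1$, define the $\X$-valued token variable $v^p=\bar KK^{p-1}U$, and put $v_j^0=u_j$ for $j\le n$. Then $v_j^p=(K^pU)_j$ for $j\le n$. Let $\xi^D=(f,v^1,\dots,v^D)$, with the constant $1$ included if $(f_0,f_0')\ne(0,0)$. Two uses of Lemma~\ref{lem:append} show that $\xi^2$ is readable at depth $2$.

Suppose $\xi^D$ is readable at depth $\ell$, with $D\ge2$. Put $a_i=\Lambda_Nv_i^1$ and $b_i=\Lambda_Nv_i^{D-1}$. Use Lemma~\ref{lem:append} once for each term in the numerator of $\Delta_\epsilon$, with values $(v_j^0,\dots,v_j^{D-1})$. Let $\epsilon\to0$. By Step 1, $\xi^D$ and the variables
\[
\sum_{j\le n}\langle a_i,b_j\rangle v_j^p=\big(\bar K\,\Gamma_NK^{D-1}K^pU\big)_i,\qquad 0\le p<D,
\]
are jointly readable at depth $\ell+2$. By Step 2, these variables tend to $v_i^{D+p+1}$ as $N\to\infty$. So $\xi^{2D}$ is readable at depth $\ell+2$.

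By induction, $\xi^{2^J}$ is readable at depth $2J$. If $f_0'=0$ and $k$ is odd in its second argument, the two terms of $\Delta_\epsilon$ contribute equally. One layer per doubling then suffices, and the depth is $J+1$.

\emph{Step 4: the prediction.} Let $B_1,\dots,B_{2^J}\in\mathcal L(\X)$. Apply Lemma~\ref{lem:layer} with query $f_i$, key $f_j$ and value $\sum_pB_pv_j^{p-1}$. One more layer then realizes
\begin{equation}\label{eq:final}
\sum_{p=1}^{2^J}TB_p\,v_{n+1}^p .
\end{equation}
For (i), take $J=\lceil\log_2m\rceil$ and write $g(\lambda)=\sum_{p\le m}c_p\lambda^{p-1}$ in \eqref{eq:gd}. Since $\KK=K\otimes T$, we have $\hat u_m=\sum_pc_pT^pv_{n+1}^p$. This is \eqref{eq:final} with $B_p=c_pT^{p-1}$.

For (ii), define $q(\lambda)=\sum_pc_p\lambda^{p-1}$ by $1-\lambda q(\lambda)=(1-\lambda/n)^{2^J}$. Take $B_p=c_p\sum_{s\le N}t_s^{-1}e_s\otimes e_s$ and let $N\to\infty$. The labels lie in the closed span of the $e_s$ almost surely, so this realizes $\sum_j(q(K)\bk)_ju_j$. By \eqref{eq:sepmu}, its excess loss is
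\[
\tr(T)\,\E\big\|K^{1/2}(q(K)-K^+)\bk\big\|^2=\tr(T)\,\E\sum_i\rho_i(1-\sigma_i/n)^{2^{J+1}} .
\]
Since $\sigma\le\sigma_i\le\tr K\le n$ and $\sum_i\rho_i\le1$, the bound follows.
\end{proof}

\section{Depth Lower Bound Proof}\label{app:lower}

\begin{lemma}\label{lem:amitsur}
Suppose every nontrivial linear combination of $B_1,\dots,B_r\in\mathcal L(\X)$ has infinite rank. For every finite-dimensional subspace $\mathcal G$, there is $x\in\X$ such that $B_1x,\dots,B_rx$ are linearly independent modulo $\mathcal G$.
\end{lemma}

\begin{proof}
Let $\mathcal S$ be the span of the $B_i$, viewed as maps into $\X/\mathcal G$. Choose $x_0$ maximizing $s=\dim\mathcal Sx_0$, and choose $C_1,\dots,C_s\in\mathcal S$ so that the $C_ix_0$ are a basis of $\mathcal Sx_0$. Suppose $s<r$. Then some nontrivial combination $B$ has $Bx_0=0$. For any $x$ and $t\ne0$, the $s+1$ vectors
\[
C_1(x_0+tx),\ \dots,\ C_s(x_0+tx),\ t^{-1}B(x_0+tx)=Bx
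\]
are dependent, by maximality. Letting $t\to0$ gives $Bx\in\mathcal Sx_0$. So $B$ has finite rank, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $M=(H+1)^L-1$, $W=H+\dots+H^m$ and $d=nHW$. We must show $W\le M$. Words in this proof have length between $1$ and $m$.

\emph{Step 1: two independent sources of randomness.} Let $R_1,\dots,R_H$ be Haar distributed orthogonal $n\times n$ matrices. Let $\xi_{h,l}\sim N(0,T_h)$ for $h\le H$ and $l\le n$. Take all of these and $F$ to be independent. Write $A=(F,R_1,\dots,R_H)$ and $\xi=(\xi_{h,l})$. The labels
\[
u_j=\sum_{h,l}(K_h^{1/2}R_h)_{jl}\,\xi_{h,l}
\]
have the required law given $F$. We may thus view every predictor as a function of $(A,\xi)$.

Take independent copies $A^1,\dots,A^d$ and $\xi^1,\dots,\xi^N$. The \emph{rank} of a predictor will mean the dimension of the span of its $dN$ values at the pairs $(A^a,\xi^b)$.

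\emph{Step 2: transformers have small rank.} Append a coordinate equal to $1$ to each token, to absorb biases. A layer then has the form
\[
z_i^{\ell+1}=z_i^\ell+\sum_{h\le H}\sum_{j\le n}s^\ell_{ijh}B_{\ell,h}z_j^\ell ,
\]
with fixed linear maps $B_{\ell,h}$ and prompt-dependent scalars $s^\ell_{ijh}$. By induction, $z_i^L-z_i^0$ lies in the span of the vectors $Bz_j^0$, $j\le n$. Here $B$ ranges over the $M$ nonempty products of the $B_{\ell,h}$, taken in layer order with at most one factor per layer.

Split $Bz^0_j=B(f_j,0,1)+B(0,u_j,0)$, and recall that $u_j$ lies in the span of the $\xi_{h,l}$. The prediction therefore lies in $\mathcal G(A)+\mathcal V(\xi)$, for subspaces with $\dim\mathcal G(A)\le nM$ and $\dim\mathcal V(\xi)\le nHM$. Its rank is at most
\begin{equation}\label{eq:rank}
d\,nM+N\,nHM .
\end{equation}
If $\hat u_m$ is realizable, some sequence of transformers converges to it almost surely at all $dN$ pairs. Linear independence is an open condition. So the rank of $\hat u_m$ is also at most \eqref{eq:rank} almost surely.

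\emph{Step 3: gradient descent has full rank.} The step sizes are positive, so all coefficients of $g(\lambda)=\sum_{p=1}^mc_p\lambda^{p-1}$ are nonzero. Expanding \eqref{eq:gd} gives
\[
\hat u_m=\sum_{w,h,l}\gamma_{w,h,l}(A)\,T_w\xi_{h,l},\qquad(\gamma_{w,h,l})_{l\le n}=c_{|w|}R_h^\top K_h^{1/2}\bk_w .
\]
We claim that the support of $\gamma\in\R^d$ spans $\R^d$. A linear functional of $\gamma$ with coefficient vectors $\theta_{w,h}\in\R^n$ equals $\sum_h\tr(R_h^\top C_h)$, where
\[
C_h=\sum_wc_{|w|}K_h^{1/2}\bk_w\theta_{w,h}^\top .
\]
Its second moment given $F$ is $\sum_h\|C_h\|_{\mathrm F}^2/n$. If the functional vanishes almost surely, so does every $K_h^{1/2}C_h$. Assumption~\ref{as:free}(b), applied to each column, gives $\theta=0$. This proves the claim. Hence $\gamma(A^1),\dots,\gamma(A^d)$ form a basis of $\R^d$ with positive probability.

Next, apply Lemma~\ref{lem:amitsur} once for each triple $(b,h,l)$, to the operators $(T_wT_h)_w$. Assumption~\ref{as:free}(a) allows this. Each time, take $\mathcal G$ to be the span of the vectors already produced. We obtain points $x^b_{h,l}$ in the range of $T_h$ such that all $dN$ vectors $T_wx^b_{h,l}$ are independent. The range of $T_h$ lies in the support of $N(0,T_h)$. So the $dN$ vectors $T_w\xi^b_{h,l}$ are linearly independent with positive probability.

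These two events are independent, and on their intersection $\hat u_m$ has rank $dN$. By \eqref{eq:rank}, $dN\le dnM+NnHM$ for every $N$. Letting $N\to\infty$ gives $d\le nHM$, that is, $W\le M$. No property of the scalars $s^\ell_{ijh}$ was used. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}\label{app:corproof}

We use the staircase argument from the theory of polynomial identities. Given a word $w$ of length $p$, take a path with $p$ edges and give its $s$-th edge the color $w_s$. Let $S_h$ be the symmetric adjacency matrix of the edges of color $h$. For $|w'|\le p$, the entry of $S_{w'_1}\cdots S_{w'_{|w'|}}$ from the first vertex to the last is $1$ if $w'=w$, and $0$ otherwise. Applying this to a longest word shows that no nontrivial combination of words of length at most $s$ vanishes on all tuples of symmetric $(s+1)\times(s+1)$ matrices.

\emph{The operators.} Let $d_s$ be the number of nonempty words of length at most $s$. A nontrivial combination of them is a nonzero polynomial map. So it does not vanish identically on the open set of positive definite tuples whose traces are below $2^{-s}/d_s$. By linear algebra, we can choose at most $d_s$ such tuples so that no nontrivial combination vanishes on all of them. Let $(T_1,\dots,T_H)$ be the direct sum of the chosen tuples over all $s\ge1$. Each $T_h$ is positive and trace class. Any nontrivial combination of words is nonzero on infinitely many blocks, which gives Assumption~\ref{as:free}(a).

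\emph{The inputs.} Split an orthonormal basis of $\X$ into $H$ infinite sets, with projections $P_h$, and let $k_h(f,f')=\langle P_hf,P_hf'\rangle$. Let the inputs be i.i.d.\ centered Gaussian, with independent coordinates of positive summable variances.

The $H$ Gram matrices $[k_h(f_i,f_j)]_{i,j\le n+1}$ are independent, and each has a density on the symmetric matrices. Indeed, any $n+1$ of its coordinates contribute $GG^\top$, where $G$ is a square matrix with a density. The map $G\mapsto GG^\top$ is a submersion at invertible $G$, and the other coordinates contribute an independent summand. In particular, each $K_h$ is invertible almost surely.

A nontrivial combination of the $\bk_w$, $|w|\le m\le n$, is a polynomial in the entries of these Gram matrices. To see that it is nonzero, evaluate its $p$-th entry at the colored path $n+1,1,2,\dots,p$ of a longest word. It is therefore nonzero almost surely, which gives Assumption~\ref{as:free}(b).

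\emph{The count.} Theorem~\ref{thm:lower} gives $(H+1)^L\ge H^m$, which is the first claim. If $m\le H$, then
\[
(H+1)^{m-1}\le e\,H^{m-1}<H^m+H^{m-1},
\]
so $L\ge m$. The gradient descent parameters of \cite{mpt} attain depth $m$. \qed

\end{document}
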